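# Wide committee machines: a proof of the replica formula at polynomial width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aubin, Maillard, Barbier, Krzakala, Macris and Zdeborová proved, under a technical assumption, the replica formula for two-layer teacher-student networks with a fixed number $K$ of hidden units. We prove an unconditional formula when $K$ grows with the input dimension $n$ and the number of samples is proportional to the number $nK$ of weights. It holds for general priors, activations and output channels, at all polynomial widths away from a discrete set of critical scales. For the sign committee machine it covers the whole range $1\ll K\ll n^2$, which includes extensive width. There it establishes Schwarze's formula, the optimal generalization error and the first-order specialization transition, with no symmetry ansatz. We also prove that the spiked Wigner model obeys the rank-one formula at every sublinear rank.

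## 1 Introduction

How many examples are needed to learn a two-layer network? Statistical physics gives a precise answer when the labels come from a random teacher. For a committee machine with many hidden units, Schwarze [2] predicted that the generalization error stays on a plateau until the number of samples reaches a constant times the number of weights. It then drops discontinuously, as the hidden units specialize.

The rigorous theory began with single-layer networks [3]. Aubin et al. [1] extended it to $K$ hidden units, with $K$ fixed as $n\to\infty$. Their theorem expresses the free entropy as a variational problem over $K\times K$ matrices. To reach Schwarze's prediction, they afterwards send $K\to\infty$ and restrict the matrices to a committee-symmetric form. Their discussion names width proportional to dimension as an open direction.

Here we let $K$ and $n$ diverge together, at the sample size $m=\Theta(nK)$ where specialization takes place.

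## 2 Summary of contributions and related works

Our main result, Theorem 3.1, gives the limiting free entropy per weight. It applies to any activation when $1\ll K\ll n$ or $n^{k}\ll K\ll n^{k+1}$ for an integer $k\ge1$. If the second Hermite coefficient of the activation vanishes, as it does for odd activations, one formula holds throughout $1\ll K\ll n^2$. Corollary 3.2 gives the optimal generalization error. Theorem 3.3, which is also a step of the proof, determines the mutual information of spiked matrices and tensors of growing rank.

**Fixed width.** The theorem of [1] uses an unproven monotonicity assumption. A later version of that paper notes that the methods of [4, 5] circumvent it, still at fixed $K$. Large-$K$ expansions of the formula assume committee symmetry [1, 2, 12]. Our theorem concerns diverging widths, so it does not contain the fixed-$K$ statement.

**Extensive width.** With $m=\Theta(n)$ samples the network reduces to a generalized linear model [6, 7]. With $m=\Theta(n^2)$, the case of a purely quadratic activation and Gaussian weights was solved in [8] and made rigorous in [9]. For other activations the closest works are those of Barbier, Camilli, Nguyen, Pastore and Skerk [10] and of Nguyen and Barbier [11]. Both are heuristic, and [10] takes the joint Gaussianity of the replicated outputs as a hypothesis. We prove this Gaussianity. We also prove their formula for bounded readouts and vanishing second Hermite coefficient.

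**Growing rank.** Pourkamali, Barbier and Macris [13] conjectured that the spiked Wigner model follows the rank-one formula at every rank $o(n)$. Barbier, Ko and Rahman [14] proved this for rank $o(\sqrt{\ln n})$, under extra hypotheses on the prior. They note that a matrix-valued formula can be obtained from [5] for rank $o(n^{1/20})$. Even-order tensors of fixed rank are treated in [15]. Theorem 3.3 reaches rank $o(n^{d-1})$ for tensors of any order $d\ge2$.

**Methods.** We add one sample at a time, as in [18], and integrate the resulting differential equation by adaptive interpolation [16] in its Hamilton–Jacobi form [17]. The use of the Nishimori identity to support Gaussian equivalence was suggested in [6]. We turn it into a proof with the Peccati–Tudor theorem. To decouple the hidden units we combine successive cancellation and mismatched decoding, both classical in information theory, with the entropy power inequality and a discretization of overlaps in the spirit of [19]. No concentration of a $K\times K$ overlap matrix is needed.

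## 3 Main technical results

### 3.1 The model

For $W\in\mathbb R^{n\times K}$ with columns $w_l$, set
$$S_W(x)=\frac1{\sqrt K}\sum_{l=1}^K v_l\,\sigma\Big(\frac{w_l\cdot x}{\sqrt n}\Big)-\beta_n(x).$$
The readouts $v_l$ and the offset $\beta_n$ are deterministic and known. The teacher $W^*$ has i.i.d. entries of law $P_0$. The data $\mathcal D_m=(X_\mu,Y_\mu)_{\mu\le m}$ are i.i.d. given $W^*$, with
$$X_\mu\sim\mathcal N(0,I_n),\qquad Y_\mu\sim P_{\rm out}(\,\cdot\,|S_{W^*}(X_\mu)).$$
Labels lie in a standard Borel space. We put $N=nK$ and let $m/N\to\alpha\in(0,\infty)$. This ratio is called $\widetilde\alpha$ in [1].

Functions of $x$ are viewed as vectors of $L^2(\mathcal N(0,I_n))$. Every inner product is written $a\cdot b$. The letters $G,U,V,Z$ denote standard Gaussian variables or vectors. Our hypotheses are as follows.

- **(H1)** $P_0$ has mean zero, variance one and finite moments of all orders. The $v_l$ are uniformly bounded, and their empirical law converges to the law of a variable $v$ with $\mathbb Ev^2=1$.
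- **(H2)** $\sigma$ is continuous almost everywhere and has polynomial growth. In the orthonormal Hermite basis, $\sigma=\sum_{j\ge1}c_jh_j$ with $\sum_j c_j^2=1$.
- **(H3)** The map $z\mapsto P_{\rm out}(\cdot|z)$ is continuous in total variation at almost every $z$. For some probability measure $\nu$, the function $\kappa(z)={\rm KL}(P_{\rm out}(\cdot|z)\|\nu)$ is continuous almost everywhere and at most $C(1+z^2)$.
- **(H4)** The network is asymptotically centred: $\|\mathbb E_WS_W\|\to0$.
- **(H5)** $K\to\infty$, and there is an integer $d\ge2$ such that $K=o(n^{d-1})$ and $K/n^{j-1}\to\infty$ for every $j<d$ with $c_j\neq0$.

Hypothesis (H3) includes the noiseless sign output and additive Gaussian noise.

Hypothesis (H4) can always be met by the choice of $\beta_n$. It holds with $\beta_n=0$ if $\sigma$ is odd and $P_0$ is symmetric. It also holds with $\beta_n=0$ if $\sum_lv_l=o(\sqrt{nK})$, which is automatic when $K=o(n)$ (see Section A.5).

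The activation and the width enter the result only through
$$\xi(q)=\sum_{j\ge d}c_j^2q^j .$$

### 3.2 Two scalar inference problems

In the first problem one observes $\sqrt rW_0+Z$, with $W_0\sim P_0$. For $r\ge0$ and $q\in[0,1]$, define
$$\iota(r)=I(W_0;\sqrt rW_0+Z),\qquad \psi_{P_0}(r)=\frac r2-\iota(r),\qquad \Lambda(q)=\sup_{r\ge0}\Big\{\frac{rq}2-\psi_{P_0}(r)\Big\}.$$
Since $\iota$ is concave and $0\le2\iota'\le1$,
$$\iota(r)=\min_{q\in[0,1]}\Big\{\Lambda(q)+\frac r2(1-q)\Big\}.\tag{1}$$

In the second problem one observes $V$ and $\widetilde Y\sim P_{\rm out}(\cdot|\sqrt{1-e}\,V+\sqrt e\,U)$, where $e\in[0,1]$. Its mutual information and its free entropy are
$$H(e)=I(U;\widetilde Y|V),\qquad \Psi_{P_{\rm out}}(1-e)=\mathbb E\kappa(G)-H(e).$$
The function $H$ is continuous, concave and nondecreasing. It is strictly increasing unless it vanishes identically (Sections A.1 and A.5).

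### 3.3 The free entropy

The free entropy per weight is
$$f_n=\frac1N\,\mathbb E\ln\int dP_0^{\otimes N}(W)\prod_{\mu=1}^m\frac{dP_{\rm out}(\cdot|S_W(X_\mu))}{d\nu}(Y_\mu).$$
For measurable $q:\mathbb R\to[0,1]$ and bounded measurable $r:\mathbb R\to[0,\infty)$, set
$$e(q)=\mathbb E\big[v^2\big(\xi(1)-\xi(q(v))\big)\big],$$
$$f_{\rm RS}(q,r)=\mathbb E\Big[\psi_{P_0}(r(v))-\frac{r(v)q(v)}2\Big]+\alpha\Psi_{P_{\rm out}}(1-e(q)).$$

**Theorem 3.1 (Replica formula at growing width).** *Under (H1)–(H5),*
$$\lim_{n\to\infty}\frac1{nK}I(W^*;\mathcal D_m)=\inf_q\big\{\mathbb E\Lambda(q(v))+\alpha H(e(q))\big\},\tag{2}$$
*and $\lim_n f_n=\sup_q\inf_rf_{\rm RS}(q,r)$.*

When all readouts equal one, $q$ and $r$ are simply numbers.

### 3.4 Optimal generalization error

Let $L$ be the lower semicontinuous envelope on $[0,1]$ of $e\mapsto\inf\{\mathbb E\Lambda(q(v)):e(q)=e\}$, with $\inf\emptyset=\infty$. The right side of (2) equals $\min_e\{L(e)+\alpha H(e)\}$.

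**Corollary 3.2.** *Assume (H1)–(H5) and $H\not\equiv0$. For all but countably many $\alpha$, the function $L+\alpha H$ has a unique minimizer $e^*$. Whenever it does, a fresh sample satisfies, for every bounded measurable $\varphi$,*
$$\mathbb E\big(\varphi(Y_{\rm new})-\mathbb E[\varphi(Y_{\rm new})|X_{\rm new},\mathcal D_m]\big)^2\longrightarrow\mathbb E\big(\varphi(\widetilde Y)-\mathbb E[\varphi(\widetilde Y)|V]\big)^2,$$
*where the right side is evaluated at $e=e^*$.*

### 3.5 Spiked tensors of growing rank

**Theorem 3.3.** *Assume (H1). Let $2\le d\le D$ and $1\le K=o(n^{d-1})$. For real $c_d,\dots,c_D$, put $A(w)=\bigoplus_{j=d}^Dc_j(w/\sqrt n)^{\otimes j}$ and $\xi(q)=\sum_{j=d}^Dc_j^2q^j$. Then, for every $s\ge0$,*
$$\lim_{n\to\infty}\frac1{nK}\,I\Big(W^*;\ \sqrt{sn}\sum_{l=1}^Kv_lA(w^*_l)+Z\Big)=\mathbb EJ(sv^2),$$
*where*
$$J(t)=\min_{q\in[0,1]}\Big\{\Lambda(q)+\frac t2\big(\xi(1)-\xi(q)\big)\Big\}.$$

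For $d=D=2$ and $c_2=v_l=1$, the observation is $\sqrt{s/n}\,W^*W^{*\intercal}+Z$. This case is the sublinear-rank conjecture of [13, 14].

## 4 The wide committee machine and its specialization transition

### 4.1 Widths up to $n^2$

Take Gaussian weights and
$$Y_\mu={\rm sign}\Big[\sum_{l=1}^K{\rm sign}(w_l^*\cdot X_\mu)\Big],\qquad 1\ll K\ll n^2 .$$
Here $\sum_jc_j^2q^j=\frac2\pi\arcsin q$, so the hypotheses hold with $d=3$ and $\beta_n=0$. Put $\gamma(q)=1-e(q)=\frac2\pi(1-q+\arcsin q)$. Let $\Phi$ be the Gaussian distribution function and ${\rm Ent}_2$ the binary entropy. The limit (2) becomes
$$\min_{0\le q<1}\Big\{-\frac{q+\ln(1-q)}2+\alpha\,\mathbb E\,{\rm Ent}_2\Big(\Phi\Big(V\sqrt{\tfrac{\gamma(q)}{1-\gamma(q)}}\Big)\Big)\Big\}.\tag{3}$$

This is the committee-symmetric prediction of [1, 2]. Since $K$ may diverge arbitrarily slowly, a diagonal argument shows that (3) is also the iterated limit $n\to\infty$, then $K\to\infty$. The ansatz of [1] therefore gives the correct value.

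When the minimizer $q^*$ is unique, Corollary 3.2 shows that half the optimal mean-square prediction error tends to $\epsilon_g=\frac1\pi\arccos\gamma(q^*)$.

**Corollary 4.1 (First-order transition).** *There are $\alpha_{\rm spec}\in(0,\infty)$ and $q_0>0$ with the following properties. For $\alpha<\alpha_{\rm spec}$, the only minimizer of (3) is $0$, and $\epsilon_g=\frac1\pi\arccos\frac2\pi\approx0.28$. For $\alpha>\alpha_{\rm spec}$, every minimizer is at least $q_0$.*

*Proof.* The function $g(q)=H(e(0))-H(e(q))$ is continuous, bounded and strictly increasing. It is $O(q^3)$ at zero, because the concave function $H$ is Lipschitz near the interior point $e(0)$. Also $\Lambda(q)\sim q^2/4$ at zero, and $\Lambda(q)\to\infty$ at one.

Hence $\Lambda/g$ attains a positive minimum $\alpha_{\rm spec}$ at some $q_0\in(0,1)$. Up to a constant, the objective in (3) is $\Lambda-\alpha g$, so the first claim follows. For $\alpha>\alpha_{\rm spec}$ and $q<q_0$,
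$$\Lambda(q)-\alpha g(q)\ge-(\alpha-\alpha_{\rm spec})g(q)>-(\alpha-\alpha_{\rm spec})g(q_0)=\Lambda(q_0)-\alpha g(q_0).\qquad\square$$

The numerical value reported in [1] is $\alpha_{\rm spec}\approx7.65$.

### 4.2 Still wider networks

For $n^2\ll K\ll n^4$, Theorem 3.1 applies with $d=5$. The cubic component is then learned at no cost on the scale $nK$, and the plateau falls to $\frac1\pi\arccos\frac7{3\pi}\approx0.23$. It falls again past each even power of $n$.

In particular, the range in Section 4.1 is sharp. If (3) held for all diverging $K=O(n^2)$, a diagonal argument would extend it to some $K$ with $n^2\ll K\ll n^4$, where the limit is different.

## 5 Structure of the proof of Theorem 3.1

We first reduce learning to the denoising of the teacher function in Gaussian noise. We then show that this denoising problem decouples over the hidden units. The proofs deferred in this section are given in Appendix A. Constants $C,c>0$ do not depend on $n$.

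### 5.1 Regular models and the interpolating problem

For $u=w/\sqrt n$ and $j\ge1$, define $\phi_j(w)(x)=\|u\|^jh_j(u\cdot x/\|u\|)$, with $\phi_j(0)=0$. This function belongs to the $j$-th Wiener chaos, and
$$\phi_j(w)\cdot\phi_k(w')=\delta_{jk}\,(w\cdot w'/n)^j .$$
It can therefore be identified isometrically with $u^{\otimes j}$.

Call a channel *regular* if its alphabet is finite and the functions $p_y(z)=P_{\rm out}(y|z)$ are bounded away from zero, with bounded derivatives of all orders. A *regular model* has a regular channel, a prior with finite support in some interval $[-b,b]$, and finitely many nonzero $c_j$. In such a model we also replace $S_W$ by the unit vector
$$T_W=\frac{S_W^\circ}{\|S_W^\circ\|},\qquad S_W^\circ=\frac1{\sqrt K}\sum_lv_l\big(A(w_l)-\mathbb EA\big),\qquad A=\sum_{j\ge1}c_j\phi_j .$$
If $S_W^\circ=0$, we take $T_W(x)=x_1$. All these vectors lie in a finite-dimensional space of polynomials.

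**Proposition 5.1 (Approximation).** *If (2) holds for regular models, then Theorem 3.1 holds.*

In Sections 5.1–5.3 the model is regular, and instead of (H5) we assume only $K\to\infty$ and $\ln K=O(\ln n)$. Write $T^*=T_{W^*}$.

The interpolating problem consists of $\mathcal D_m$ together with the observation $\sqrt{sN}\,T^*+Z$. Define
$$I_n(t,s)=\frac1NI\big(W^*;\ \mathcal D_m,\ \sqrt{sN}\,T^*+Z\big)\quad\text{at }t=m/N,\tag{4}$$
and interpolate linearly in $t$.

### 5.2 Gaussian replicas and overlap concentration

Call a sequence of random unit vectors $T$ *concentrated* if $\mathbb E|\ell(T)-\mathbb E\ell(T)|\to0$ uniformly over $1$-Lipschitz functions $\ell$ on the sphere.

**Lemma 5.2.** *The vector $T^*$ is concentrated, and $\mathbb E\|T^*-S^\circ_{W^*}\|^2\to0$.*

Posterior replicas depend on one another in a complicated way, but each has the law of $T^*$. The next proposition needs nothing more.

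**Proposition 5.3 (Gaussian replicas).** *Let $g:\mathbb R^k\to\mathbb R$ be bounded and continuous, and let $\Gamma_g(R)$ be its mean under $\mathcal N(0,R)$. Uniformly over all couplings $T^1,\dots,T^k$ of $k$ copies of $T^*$,*
$$\mathbb E\Big|\mathbb E_x\,g\big(T^1(x),\dots,T^k(x)\big)-\Gamma_g\big((T^a\cdot T^{a'})_{a,a'}\big)\Big|\to0 .$$

*Proof.* Write ${\rm cum}(F)=\mathbb E_xF^4-3(\mathbb E_xF^2)^2$. We use two published facts [21, Chapters 5 and 6].

1. If $F$ lies in a Wiener chaos, then ${\rm cum}(F)\ge0$.
2. (Nualart–Peccati, Peccati–Tudor.) Consider a sequence of vectors whose components lie in chaoses of fixed orders. Suppose that their covariance matrices converge and that each component has ${\rm cum}\to0$. Then the vectors converge in law to the centred Gaussian with the limiting covariance.

Let $F_j=K^{-1/2}\sum_lv_l(\phi_j(w_l)-\mathbb E\phi_j)$. At fixed $x$, this is a sum of independent centred variables. With $w,w'$ independent columns, it follows that
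$$\mathbb E_{W,x}F_j^4\le3\Big(\frac1K\sum_lv_l^2\Big)^2\,\mathbb E\big[\phi_j(w)(x)^2\phi_j(w')(x)^2\big]+\frac CK\longrightarrow3 .$$
The limit holds because $w/\sqrt n$ and $w'/\sqrt n$ are bounded and asymptotically orthonormal. For the same reason, $\mathbb E_{W,x}F_j^2\to1$.

Jensen's inequality gives $\limsup\mathbb E_W{\rm cum}(F_j)\le0$. By fact 1, ${\rm cum}(F_j)\to0$ in probability. Since $\|S_W^\circ\|\to1$ in probability, the same holds for each chaos component of $T^*$.

By a union bound, there is $\delta_n\to0$, independent of the coupling, such that with probability at least $1-\delta_n$ all chaos components of $T^1,\dots,T^k$ have ${\rm cum}\le\delta_n$. Take any deterministic sequence of tuples with this property. Every subsequence has a further subsequence along which all covariances of the components converge. Along it, the difference inside the absolute value tends to zero by fact 2. The difference is thus uniformly small on this event. $\square$

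**Proposition 5.4 (Overlap concentration).** *Let $T^*$ be any random unit vector in a Euclidean space, let $\mathcal D$ be any data, and let $N\to\infty$. Let $\langle-\rangle$ average over independent posterior samples given $\mathcal D$ and $\sqrt{sN}\,T^*+Z$. Put $\gamma(s)=\mathbb E\|\langle T\rangle\|^2$ and*
$$\mathcal F(s)=\frac1N\ln\int P(dT|\mathcal D)\,e^{\sqrt{sN}Z\cdot T+sN\,T^*\cdot T}.$$
*If $\mathbb E|\mathcal F(s)-\mathbb E\mathcal F(s)|\to0$ for each $s$, then for each $M<\infty$,*
$$\int_0^M\mathbb E\big\langle|T^1\cdot T^2-\gamma(s)|\big\rangle\,ds\to0 .$$

### 5.3 Sum rule and reduction to denoising

Let $\mathcal H\in\mathcal C^2([0,1])$ be concave and nondecreasing. Put $\bar s=2\mathcal H'(0)$ and $\mathcal H^\star(s)=\max_{e\in[0,1]}\{\mathcal H(e)-se/2\}$. Then
$$\mathcal H(e)=\min_{0\le s\le\bar s}\{\mathcal H^\star(s)+se/2\},\tag{5}$$
and the minimum is attained at $s=2\mathcal H'(e)$.

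**Proposition 5.5 (Interpolation).** *Let $I_n:[0,\infty)^2\to\mathbb R$ be uniformly Lipschitz and concave in $s$, with $I_n(0,0)=0$ and $0\le2\partial_sI_n\le1$. Suppose that $\partial_tI_n-\mathcal H(2\partial_sI_n)\to0$ in $L^1$ on bounded sets. Then, for every $t>0$,*
$$I_n(t,0)=\min_{0\le s\le\bar s}\{I_n(0,ts)+t\mathcal H^\star(s)\}+o(1).$$

*Proof.* It suffices to prove the identity, without the error term, for every locally uniform subsequential limit $I$. By concavity, $\partial_sI_n\to\partial_sI$ almost everywhere. Also $\partial_tI_n\to\partial_tI$ weakly. Hence $\partial_tI=\mathcal H(2\partial_sI)$ almost everywhere.

Let $I^\epsilon$ be the average of the translates $I(\cdot+x)$ against a smooth mollifier supported in $(0,\epsilon)^2$. It is smooth and concave in $s$. The error $E^\epsilon=\partial_tI^\epsilon-\mathcal H(2\partial_sI^\epsilon)$ tends to zero in $L^1$ on bounded sets.

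Take a $\mathcal C^1$ path $R$ with $R(0)=y\ge0$ and $R'\in[0,\bar s]$. Put $e_u=2\partial_sI^\epsilon(t-u,R(u))$. Differentiating along the path gives the sum rule
$$I^\epsilon(t,y)=I^\epsilon(0,R(t))+\int_0^t\Big[\mathcal H(e_u)-\frac{R'(u)e_u}2\Big]du+\int_0^tE^\epsilon(t-u,R(u))\,du .$$

For the upper bound, choose $R(u)=y+us$. The first integral is then at most $t\mathcal H^\star(s)$.

For the lower bound, let $R$ solve $R'(u)=2\mathcal H'(e_u)$. The first integral equals $\int_0^t\mathcal H^\star(R'(u))du$. By convexity it is at least $t\mathcal H^\star((R(t)-y)/t)$. The right side of the differential equation is nondecreasing in $R$, because $\mathcal H$ and $I^\epsilon(t-u,\cdot)$ are both concave. Therefore $\partial R(u)/\partial y\ge1$.

In both cases, a change of variables bounds the average of the last integral over $y\in[0,\eta]$ by $\eta^{-1}\|E^\epsilon\|_{L^1([0,t]\times[0,\eta+t\bar s])}$ in absolute value. Let $\epsilon\to0$, then $\eta\to0$. $\square$

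**Proposition 5.6 (Reduction to denoising).** *Let*
$$\mathcal J_n(s)=\frac1NI\Big(W^*;\sqrt{sn}\sum_lv_lA(w^*_l)+Z\Big).$$
*In a regular model,*
$$\frac1NI(W^*;\mathcal D_m)=\min_{0\le s\le2H'(0)}\{\mathcal J_n(\alpha s)+\alpha H^\star(s)\}+o(1).$$

*Proof.* We apply Proposition 5.5 to (4) with $\mathcal H=H$, which is smooth and concave by Section A.1. Lemma 5.2 and the stability bound (11) give $I_n(0,s)=\mathcal J_n(s)+o(1)$, locally uniformly in $s$.

Let $\gamma_m(s)$ be the mean overlap of Proposition 5.4 for $\mathcal D=\mathcal D_m$. By (10), $I_n$ is concave in $s$ and $2\partial_sI_n(m/N,s)=1-\gamma_m(s)$. For $m<tN<m+1$, the chain rule gives
$$\partial_tI_n=\mathbb E\,{\rm Ent}\big(\langle p(T(x))\rangle\big)-\mathbb E\,{\rm Ent}\big(p(T^*(x))\big),\tag{6}$$
where $x$ is a fresh input, $p=(p_y)_y$ and ${\rm Ent}$ is the Shannon entropy. In particular, $I_n$ is uniformly Lipschitz. Now fix $t$ and take $m=\lfloor tN\rfloor$.

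*Concentration of the free entropy.* We have $\mathcal F(s)=\mathcal G(s)-\mathcal G(0)$, where
$$\mathcal G(s)=\frac1N\ln\int P(dT)\prod_{\mu\le m}p_{Y_\mu}(T(X_\mu))\,e^{\sqrt{sN}Z\cdot T+sNT^*\cdot T}.$$
Changing one sample changes $\mathcal G$ by at most $C/N$, and $\mathcal G$ is $\sqrt{s/N}$-Lipschitz in $Z$. The Efron–Stein and Gaussian Poincaré inequalities give ${\rm Var}(\mathcal G|T^*)\le C/N$.

The labels of two teachers $T^*,T^{**}$ on a common input can be coupled to disagree with probability at most $C\|T^*-T^{**}\|$. Hence $\mathbb E[\mathcal G|T^*]$ is a $C$-Lipschitz function of $T^*$, and it concentrates by Lemma 5.2. Proposition 5.4 therefore applies.

*The differential equation.* Fix $y$ and $k$, and let $g(z_1,\dots,z_k)=\prod_ap_y(z_a)$. Proposition 5.3 gives
$$\mathbb E\langle p_y(T(x))\rangle^k=\mathbb E\big\langle\Gamma_g\big((T^a\cdot T^{a'})_{a,a'}\big)\big\rangle+o(1).$$
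The function $\Gamma_g$ is uniformly continuous on correlation matrices. By Proposition 5.4, every off-diagonal entry can be replaced by $\gamma_m(s)$, with an error that vanishes in $L^1(ds)$ on bounded intervals. The result is
$$\mathbb E_V\big[\mathbb E_U\,p_y\big(\sqrt{\gamma_m}V+\sqrt{1-\gamma_m}U\big)\big]^k.$$

Now approximate $-z\ln z$ uniformly by polynomials on $[0,1]$. The second expectation in (6) tends to $\mathbb E\,{\rm Ent}(p(G))$. We obtain $\partial_tI_n-H(1-\gamma_m(s))\to0$ in $L^1(ds)$ on bounded intervals. Dominated convergence extends this to bounded sets in $(t,s)$.

Finally, $\gamma_m(s)\in[0,1]$ is nondecreasing in $m$. Replacing $1-\gamma_m(s)$ by its linear interpolation $2\partial_sI_n$ thus costs $O(1/N)$ in $L^1(dt)$. $\square$

### 5.4 Matching bounds for the denoising problem

In this subsection $A$, $\xi$ and $K$ are as in Theorem 3.3, so that $A(w)\cdot A(w')=\xi(w\cdot w'/n)$. We assume that $P_0$ has finite support in $[-b,b]$. This restriction is removed in Section A.5.

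We need a uniform version of the known rank-one formula [20]. Write $\iota_P$ and $J_P$ for the functions $\iota$ and $J$ associated with a prior $P$.

**Lemma 5.7 (Rank one).** *Let $\mathcal P_b$ be the set of centred laws of variance one whose Laplace transform is at most $e^{b^2\lambda^2/2}$. Uniformly over $P\in\mathcal P_b$ and bounded $t$, a vector $z\sim P^{\otimes n}$ satisfies*
$$I(z;\sqrt{tn}A(z)+Z)=nJ_P(t)+o(n).$$

The next lemma bounds the joint effect of all spikes on a candidate vector by the effect of one mixed spike $W\theta$. For $u\in({\rm supp}\,P_0)^n$, let $\rho_k=u\cdot w_k/n$, so that $\theta\cdot\rho=u\cdot W\theta/n$.

**Lemma 5.8 (Interference).** *There are constants $M>b$ and $C$ with the following property. Put $\bar\xi(x)=\xi(\max(-M,\min(x,M)))$. For every $\delta\in(0,1)$, there is a deterministic set $\Theta$ of unit vectors of $\mathbb R^K$ with $\ln|\Theta|=o(n)$ such that, uniformly in $a\in[-1,1]^K$,*
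$$\mathbb E\max_u\Big\{\sum_ka_k\big(\xi(\rho_k)-\mathbb E\xi(\rho_k)\big)-\max_{\theta\in\Theta}\bar\xi(\theta\cdot\rho)\Big\}\le C\delta+o(1).$$

*Proof.* For fixed $u$, the $\rho_k$ are independent, centred and sub-Gaussian with variance proxy $b^4/n$. The expression in braces is at most $CK$, so events of probability $O(e^{-c\sqrt n})$ can be discarded. Since all degrees in $\xi$ are at least two, every set $B$ of indices satisfies
$$\sum_{k\in B}a_k\xi(\rho_k)\le\sum_jc_j^2\sum_{k\in B}|\rho_k|^j\le\xi(\|\rho_B\|).\tag{7}$$

*Case $d=2$.* Outside an exponentially unlikely event, $\|W\|_{\rm op}\le C\sqrt n$ [24, Theorem 4.4.5]. Then $\|\rho\|\le M$ for all $u$, for a suitable $M$.

Let $\Theta$ be a $\delta$-net of the unit sphere, with $\ln|\Theta|\le K\ln(3/\delta)=o(n)$. Then $\xi(\|\rho\|)\le\max_\theta\bar\xi(\theta\cdot\rho)+C\delta$. Apply (7) with all indices. The centring terms contribute $O(K/n)=o(1)$.

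*Case $d\ge3$, large overlaps.* By Hoeffding's inequality, we may assume $|w_k\cdot w_l|\le n^{3/4}$ for all $k\ne l$. Fix an integer $k_0>2b^4/\delta^2$. For large $n$, any set of at most $k_0$ columns has a Gram matrix of norm at most $2b^2n$. On such a set, $\sum\rho_k^2\le2b^4$.

Hence, for every $u$, the set $B=\{k:|\rho_k|>\delta\}$ has fewer than $k_0$ elements, and $\|\rho_B\|\le M:=\sqrt2\,b^2$.

Let $\Theta$ be a union of symmetric $\delta$-nets of the unit spheres of all coordinate subspaces of dimension at most $k_0$. Then $\ln|\Theta|=O(\ln n)$. By (7),
$$\sum_{k\in B}a_k\xi(\rho_k)\le\max_{\theta\in\Theta}\bar\xi(\theta\cdot\rho)+C\delta .$$
The symmetry of $\Theta$ covers the case $B=\emptyset$. The corresponding centring terms total at most $CKe^{-c\delta^2n}$.

*Case $d\ge3$, small overlaps.* Put $\zeta_k=a_k\xi(\rho_k)\mathbf 1(|\rho_k|\le\delta)$. Then $|\zeta_k|\le C|\rho_k|^d$ and $|\zeta_k|\le C\delta\rho_k^2$. For $\lambda=cn/\delta$ with $c$ small enough,
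$$\ln\mathbb Ee^{\lambda(\zeta_k-\mathbb E\zeta_k)}\le\lambda^2\,\mathbb E\big[\zeta_k^2e^{\lambda|\zeta_k|}\big]\le C\lambda^2n^{-d}.$$
There are $|{\rm supp}\,P_0|^n$ choices of $u$. The exponential maximal inequality gives
$$\mathbb E\max_u\sum_k(\zeta_k-\mathbb E\zeta_k)\le\frac{Cn}\lambda+CK\lambda n^{-d}\le C\delta+\frac{CK}{\delta n^{d-1}}.$$
The last term is $o(1)$. $\square$

**Proof of Theorem 3.3.** We drop the stars and call the observation $Y$. Order the units so that $|v_1|\ge|v_2|\ge\cdots$. By the chain rule, it suffices to prove
$$I(w_l;Y|w_1,\dots,w_{l-1})=nJ(t)+o(n),\qquad t=sv_l^2,\tag{8}$$
uniformly in $l$. The case $t=0$ is trivial.

*Upper bound.* The columns are independent, so conditioning on all the other columns can only increase this information. Lemma 5.7 then gives the bound.

*Lower bound.* Subtract from $Y$ the known spikes and the means of the later ones, and relabel. The left side of (8) becomes $I(w_1;Y)$ for
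$$Y=\sqrt{tn}\Big(A(w_1)+\sum_{k\ge2}a_k\big(A(w_k)-\mathbb EA\big)\Big)+Z,\qquad|a_k|\le1 .$$
Set $a_1=1$ and $\mathcal E(u)=\sqrt{tn}\,Y\cdot A(u)-\frac{tn}2\|A(u)\|^2$. Apply the Gibbs variational inequality to the posterior of $w_1$:
$$I(w_1;Y)\ge\mathbb E\,\mathcal E(w_1)-\mathbb E\ln\int dP_0^{\otimes n}(u)\,e^{\mathcal E(u)}.\tag{9}$$
The first term equals $\frac{tn}2\xi(1)+o(n)$. To bound the second, define
$$\mathcal Z(z)=\int dP_0^{\otimes n}(u)\exp\Big(\sqrt{tn}\,Z\cdot A(u)+tn\,\xi\Big(\frac{u\cdot z}n\Big)-\frac{tn}2\|A(u)\|^2\Big).$$
Let $\bar{\mathcal Z}(z)$ be the same integral with $\bar\xi$ in the middle term. Since $\mathbb E\xi(\rho_1)=O(1/n)$ uniformly in $u$, Lemma 5.8 gives
$$\mathbb E\ln\int dP_0^{\otimes n}(u)\,e^{\mathcal E(u)}\le\mathbb E\max_{\theta\in\Theta}\ln\bar{\mathcal Z}(W\theta)+\ln|\Theta|+C\delta n+o(n).$$

For fixed $\theta$, the vector $z=W\theta$ has i.i.d. coordinates. Their law $P_\theta$ belongs to $\mathcal P_b$ by Hoeffding's lemma. We continue in four steps, each uniform in $\theta$.

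(i) *Removing the maximum.* The function $\ln\bar{\mathcal Z}$ is $C\sqrt n$-Lipschitz in $Z$ and $C$-Lipschitz in each coordinate $z_i$. By symmetrization, the martingale increment associated with $z_i$ has conditional Laplace transform at most $\mathbb E\cosh(C\lambda(z_i-z_i'))\le e^{C'\lambda^2}$. Together with Gaussian concentration, this shows that $\ln\bar{\mathcal Z}(W\theta)$ is sub-Gaussian about its mean, with variance proxy $Cn$. Exchanging maximum and expectation costs at most $C\sqrt{n\ln|\Theta|}=o(n)$.

(ii) *Removing the truncation.* We have $\bar{\mathcal Z}(z)=\mathcal Z(z)$ unless $b\|z\|>M\sqrt n$. This event has probability $O(1/n)$, since $M>b$. On it, the logarithms differ by at most $2tn\,\xi(b\|z\|/\sqrt n)$. By Cauchy–Schwarz, their expectations differ by $o(n)$.

(iii) *Matching the prior.* Let $Q$ and $Q_\theta$ be the laws of $\sqrt{tn}A(z)+Z$ under the priors $P_0$ and $P_\theta$. Let $\mathcal N$ be the law of $Z$. The density $dQ/d\mathcal N$ at the point $\sqrt{tn}A(z)+Z$ is exactly $\mathcal Z(z)$. Therefore
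$$\mathbb E\ln\mathcal Z(W\theta)={\rm KL}(Q_\theta\|\mathcal N)-{\rm KL}(Q_\theta\|Q)\le{\rm KL}(Q_\theta\|\mathcal N).$$
By Lemma 5.7,
$${\rm KL}(Q_\theta\|\mathcal N)=\frac{tn}2\mathbb E\|A(z)\|^2-I(z;\sqrt{tn}A(z)+Z)=\frac{tn}2\xi(1)-nJ_{P_\theta}(t)+o(n).$$

(iv) *Comparing mixed and pure spikes.* The entropy power inequality [23] states, for i.i.d. variables $x_k$ with a density and a unit vector $\theta$, that the differential entropy of $\sum_k\theta_kx_k$ is at least that of $x_1$. Take $x_k=\sqrt rW_{1k}+Z_k$. This gives $\iota_{P_\theta}\ge\iota_{P_0}$. The functions $\Lambda$ and $J$ increase with $\iota$, so $J_{P_\theta}\ge J_{P_0}$.

Inserting these bounds in (9) yields $I(w_1;Y)\ge nJ(t)-C\delta n-o(n)$. Since $\delta$ is arbitrary, (8) follows. $\square$

### 5.5 End of the proof

Consider a regular model satisfying (H5). Split the observation defining $\mathcal J_n(s)$ into its components $Y_{\rm lo}$ of degree below $d$ and $Y_{\rm hi}$ of degree at least $d$. They are independent given $W^*$, so
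$$I(W^*;Y_{\rm hi})\le N\mathcal J_n(s)\le I(W^*;Y_{\rm hi})+I(W^*;Y_{\rm lo}).$$

The low-degree signal lies in a space of dimension $N_0\le\sum_{j<d,\,c_j\ne0}n^j$, which is $o(N)$ by (H5). Its total variance is $O(N)$. The Gaussian capacity bound gives
$$I(W^*;Y_{\rm lo})\le\frac{N_0}2\ln\Big(1+\frac{CN}{N_0}\Big)=o(N).$$

By Theorem 3.3 and the uniform Lipschitz bound, locally uniformly in $s$,
$$\mathcal J_n(s)\to\mathbb EJ(sv^2)=\inf_q\Big\{\mathbb E\Lambda(q(v))+\frac s2e(q)\Big\}.$$
Step functions $q$ suffice for the last equality, because the objective defining $J(t)$ is Lipschitz in $t$, uniformly in $q$.

Insert this in Proposition 5.6, exchange the two infima and use (5). This gives (2) for regular models. Proposition 5.1 completes the proof. $\square$

## 6 Discussion

The proof explains why the formula simplifies at large width. Hermite components of dimension much smaller than $nK$ are learned at negligible cost. In those of dimension much larger than $nK$, the hidden units do not interfere. The units are then coupled only through one scalar, the residual variance $e$.

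We have not evaluated the limit at the critical widths $K\asymp n^{j-1}$ with $c_j\ne0$. The main example is ReLU at extensive width. Proposition 5.6 remains valid there, but the denoising problem contains an extensive-rank matrix component. Our results are also purely information-theoretic, and do not prove the computational hardness suggested in [1].

# Supplementary material

## A Proof details for Theorem 3.1

### A.1 Properties of the auxiliary channels

Let $\Sigma$ be the posterior covariance of a signal $T$ observed through a Gaussian channel. We use the following identities [22]:
$$\frac d{ds}I(T;\sqrt sT+Z)=\frac12\mathbb E\,{\rm Tr}\,\Sigma,\qquad\frac d{ds}\mathbb E\,{\rm Tr}\,\Sigma=-\mathbb E\|\Sigma\|_{\rm F}^2,\qquad\nabla_BI(T;BT+Z)=B\,\mathbb E\Sigma .\tag{10}$$
They also hold conditionally on other data.

Apply the third identity to a pair $(T,T')$ observed through $(1-u)T+uT'+Z$, and integrate over $u\in[0,1]$. Cauchy–Schwarz gives
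$$\big|I(T;T+Z)-I(T';T'+Z)\big|\le\max\big(\mathbb E\|T\|^2,\mathbb E\|T'\|^2\big)^{1/2}\big(\mathbb E\|T-T'\|^2\big)^{1/2}.\tag{11}$$

Now consider a regular output channel. Put $\pi_y(\gamma,x)=\mathbb Ep_y(x+\sqrt{1-\gamma}\,U)$, and let $(B_\gamma)$ be a Brownian motion. Then
$$H(1-\gamma)=\mathbb E\,{\rm Ent}(\pi(\gamma,B_\gamma))-\mathbb E\,{\rm Ent}(p(G)).$$
This is smooth on $[0,1]$, since $\pi_y$ is bounded below and has bounded derivatives. By Itô's formula, its derivative in $\gamma$ is
$$-\frac12\sum_y\mathbb E\frac{(\partial_x\pi_y)^2}{\pi_y}(\gamma,B_\gamma).$$
The pair $(\partial_x\pi_y,\pi_y)(\gamma,B_\gamma)$ is a martingale, and $(a,a')\mapsto a^2/a'$ is convex. The derivative is therefore nonpositive and nonincreasing. So $H$ is nondecreasing and concave, as is known from [3].

### A.2 Concentration of the teacher: proof of Lemma 5.2

**A criterion.** Let a unit vector $T$ be a function of $k$ independent variables. Suppose there is an event $\Omega$ of probability tending to one with the following property: for each fixed $\lambda$, points of $\Omega$ that differ in at most $\lambda\sqrt k$ variables give values of $T$ at uniformly vanishing distance. Then $T$ is concentrated.

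Indeed, the Hamming distance to a set has variance at most $k$, by Efron–Stein. Two sets of probability at least $\eta$ are therefore within distance $\sqrt k/\eta$. For large $n$, the sets $\Omega\cap\{\ell(T)\le{\rm median}\}$ and $\Omega\cap\{\ell(T)\ge{\rm median}+\eta\}$ thus cannot both have probability at least $\eta$. The same holds for $-\ell$. Since $\ell$ has oscillation at most $2$, the criterion follows.

**Application.** Put $\bar A_l=A(w_l)-\mathbb EA$. These vectors are bounded, and $\|\mathbb EA\|^2=\sum_jc_j^2\,\mathbb E(w\cdot w'/n)^j\to0$. Hoeffding's inequality and $\ln K=O(\ln n)$ give $\epsilon_n\to0$ such that, with probability tending to one,
$$|\bar A_k\cdot\bar A_l-\delta_{kl}|\le\epsilon_n\quad\text{for all }k,l.$$

In $\|S_W^\circ\|^2$, the diagonal sum tends to $1$ in $L^2$. The off-diagonal terms are centred, and they are uncorrelated for distinct unordered pairs. Their sum has variance at most $C\,\mathbb E(\bar A_1\cdot\bar A_2)^2\to0$. Hence
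$$\mathbb E\|T_W-S_W^\circ\|^2=\mathbb E(\|S_W^\circ\|-1)^2\to0 .$$

Let $\Omega$ be the event above, intersected with $\{\|S_W^\circ\|\ge1/2\}$. On $\Omega$, any $\lambda\sqrt K$ or fewer columns contribute to $S_W^\circ$ a vector of squared norm at most $C(\lambda/\sqrt K+\lambda^2\epsilon_n)\to0$. The criterion applies, with the columns as variables. $\square$

### A.3 Overlap concentration: proof of Proposition 5.4

This is a version of the usual perturbation argument [3, 16] that does not depend on the dimension. Write $\widehat T=\langle T\rangle$, and let $\Sigma$ be the posterior covariance. Then ${\rm Tr}\,\Sigma=1-\|\widehat T\|^2$, and (10) gives
$$\int_0^\infty\mathbb E\|\Sigma\|_{\rm F}^2\,ds\le\frac1N.\tag{12}$$
The posterior variance of $T^1\cdot T^2$ is $\|\Sigma\|_{\rm F}^2+2\widehat T\cdot\Sigma\widehat T\le3\|\Sigma\|_{\rm F}$. It remains to show that its posterior mean $\|\widehat T\|^2$ concentrates.

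Set $a=\sqrt s$ and $g(a)=\mathcal F(a^2)+a^2$. The function $g$ is convex, because $1+T^*\cdot T\ge0$. Its derivative is
$$g'(a)=N^{-1/2}Z\cdot\widehat T+2a(1+T^*\cdot\widehat T).$$

We have $\nabla_Z\widehat T=a\sqrt N\,\Sigma$. The Gaussian inequality $\mathbb E(Z\cdot f-{\rm div}f)^2\le\mathbb E\|f\|^2+\mathbb E\|\nabla f\|_{\rm F}^2$ gives
$$\mathbb E\big(N^{-1/2}Z\cdot\widehat T-a\,{\rm Tr}\,\Sigma\big)^2\le N^{-1}+a^2\,\mathbb E\|\Sigma\|_{\rm F}^2 .$$
Also $\mathbb E((T^*-\widehat T)\cdot\widehat T)^2\le\mathbb E\|\Sigma\|_{\rm F}$. Both of these error variables are centred. By (12),
$$g'(a)=a(3+\|\widehat T\|^2)+o(1)$$
in $L^1(da\otimes\mathbb P)$ on compact subsets of $(0,\infty)$, and $\mathbb Eg'(a)=a(3+\gamma(a^2))$.

For $0<h<a$, convexity gives
$$\mathbb E|g'(a)-\mathbb Eg'(a)|\le\frac1h\sum_{a'\in\{a-h,a,a+h\}}\mathbb E|g(a')-\mathbb Eg(a')|+\mathbb Eg'(a+h)-\mathbb Eg'(a-h).$$
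The sum tends to zero by hypothesis. It is locally uniformly bounded, since ${\rm Var}(\mathcal F|T^*,\mathcal D)\le s/N$ and Jensen's inequality gives $-s\le\mathbb E_Z\mathcal F\le3s/2$. The last difference integrates to $O(h)$ on compact intervals.

Integrate in $a$, and let $n\to\infty$, then $h\to0$. This proves the claim on compact subsets of $(0,\infty)$. The integrand is bounded, so the claim extends to $[0,M]$. $\square$

### A.4 The rank-one formula: proof of Lemma 5.7

Both sides, divided by $n$, are uniformly Lipschitz in $t$. It therefore suffices to treat a fixed $t$ and an arbitrary sequence $P_n\in\mathcal P_b$.

Put $T^*=z/\|z\|$, taking a fixed unit vector if $z=0$. The uniform moment bounds give
$$\mathbb E\|T^*-z/\sqrt n\|^2\to0,\qquad\mathbb E\|A(\sqrt nT^*)-A(z)\|^2\to0 .$$
Let $\mathcal D=\sqrt{tn}A(\sqrt nT^*)+Z'$, and define
$$I_n(t,s)=\frac1nI\big(T^*;\ \mathcal D,\ \sqrt{sn}\,T^*+Z\big).$$
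By (11), $I_n(t,0)$ is the normalized information we want, up to $o(1)$. Likewise $I_n(0,s)=\iota_{P_n}(s)+o(1)$.

With probability tending to one, $\|z\|^2\ge n/2$ and $\sum_iz_i^4\le Cn$. On this event, Cauchy–Schwarz shows that any $\lambda\sqrt n$ coordinates have squared norm $O(n^{3/4})$. So $T^*$ is concentrated, by the criterion of Section A.2.

We have $\mathcal F(s)=\mathcal G(s)-\mathcal G(0)$, where now
$$\mathcal G(s)=\frac1n\ln\int P(dT)\,e^{\sqrt{tn}Z'\cdot A(\sqrt nT)+tn\xi(T^*\cdot T)+\sqrt{sn}Z\cdot T+snT^*\cdot T}.$$
This is $C/\sqrt n$-Lipschitz in $(Z,Z')$ and $C$-Lipschitz in $T^*$. Hence Proposition 5.4 applies with $N=n$. By (10),
$$2\partial_tI_n=\xi(1)-\mathbb E\langle\xi(T^1\cdot T^2)\rangle,\qquad2\partial_sI_n=1-\gamma(s).$$

Proposition 5.5 therefore applies with $\mathcal H(e)=\frac12(\xi(1)-\xi(1-e))$. It shows that $I_n(t,0)$ is within $o(1)$ of
$$\min_{0\le s\le\xi'(1)}\{\iota_{P_n}(ts)+t\mathcal H^\star(s)\}=J_{P_n}(t).\tag{13}$$
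The equality follows from (1) and (5). $\square$

### A.5 Removing the regularity conditions: proof of Proposition 5.1

Suppose two sets of labels on an alphabet of size $k$, with the same inputs, are coupled so that each pair disagrees with probability at most $\epsilon\le1/2$. By Fano's inequality, their mutual informations with $W^*$ differ by at most
$$m\big({\rm Ent}_2(\epsilon)+\epsilon\ln k\big).\tag{14}$$
The same bound with $m=1$ applies to $H(e)$.

**Step 1: the prior in Theorem 3.3.** Choose a finite-valued function $\tau$ such that $\tau(W_0)$ is centred, has variance one and is close to $W_0$ in $L^2$. Put $W'=\tau(W)$ entrywise, and $\varrho=\mathbb EW_0\tau(W_0)$. Then
$$\mathbb E\|A(w)-A(w')\|^2\to2(\xi(1)-\xi(\varrho)).$$

Centre both signals and use the independence of the columns. By (11), the limiting difference between the normalized informations is arbitrarily small as $\varrho\to1$. By (11) again, $\iota$ converges locally uniformly as $\varrho\to1$. So does $J$, by (13). This proves Theorem 3.3 under (H1).

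**Step 2: the network, for a regular channel.** Let $\widehat\sigma$ be a Hermite truncation of $\sigma$, rescaled to norm one. Let $T_{W'}$ be the regular model built from $\widehat\sigma$ and $W'=\tau(W)$. It satisfies (H5) with the same $d$.

By (H4), Lemma 5.2 and the independence of the columns,
$$\limsup_n\mathbb E\|S_W-T_{W'}\|^2\le C\,\mathbb E\big(\sigma(G)-\widehat\sigma(G')\big)^2,\tag{15}$$
where $G,G'$ have correlation $\varrho$. Here we used the law of large numbers for the Gram matrix of $(w,w')/\sqrt n$. Hypotheses (H1) and (H2) allow passage to the limit.

The right side of (15) is made arbitrarily small by choosing first $\widehat\sigma$, then $\tau$. The channel is Lipschitz, so (14) shows that the normalized informations of the two models are arbitrarily close.

The right side of (2) is continuous under the same two approximations. The first changes $\xi$ uniformly little on $[0,1]$, and $H$ is Lipschitz. For the second, write the right side of (2) as
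$$\min_{0\le s\le2H'(0)}\{\mathbb EJ(\alpha sv^2)+\alpha H^\star(s)\}$$
and use Step 1. Thus (2) holds for every regular channel.

Proposition 5.3 and (15) also show that $S:=S_{W^*}(X_1)$ converges in law to $G$, with $\mathbb ES^2\to1$. Consequently,
$$\mathbb Eg(S)\to\mathbb Eg(G)\tag{16}$$
for every almost everywhere continuous $g$ of at most quadratic growth.

**Step 3: finite alphabets.** Given a finite-alphabet channel $p$ satisfying (H3), convolve it with $\mathcal N(0,\eta)$ and mix the result with the uniform law, with weight $\eta$. This gives a regular channel $p^\eta$.

The mean total variation distance between $p^\eta(G)$ and $p(G)$ vanishes as $\eta\to0$. By (14) and (16), both the normalized information and $H$ are approximated, the latter uniformly. So (2) holds for $p$.

**Step 4: general channels.** Let $\Pi$ be a finite partition of the label space, and write $[Y]$ for the cell of $Y$. Let $\kappa_\Pi$ and $H_\Pi$ be the functions associated with the quantized channel and the quantized $\nu$. The function $\kappa_\Pi$ is continuous almost everywhere, and $0\le\kappa_\Pi\le\kappa$.

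Bound the conditional mutual information using the reference law $\prod_\mu\nu(\cdot\,|[Y_\mu])$. The chain rule for relative entropy gives
$$0\le I(W^*;Y|X)-I(W^*;[Y]|X)=I(W^*;Y|X,[Y])\le m\,\mathbb E(\kappa-\kappa_\Pi)(S).$$
In the same way, $0\le H-H_\Pi\le\mathbb E(\kappa-\kappa_\Pi)(G)$.

Along refining partitions that generate the $\sigma$-algebra, $\kappa_\Pi\uparrow\kappa$. Using (16) and then monotone convergence proves (2). Finally,
$$Nf_n=m\,\mathbb E\kappa(S)-I(W^*;\mathcal D_m).$$
The formula for $f_n$ follows from (16) and the definition of $\Lambda$. $\square$

**Properties of $H$.** Steps 3 and 4 exhibit $H$ as a uniform limit of continuous, concave, nondecreasing functions.

If $H$ is not strictly increasing, it is constant on some interval $[e_0,1]$ with $e_0<1$. At $e=e_0$, the chain rule then gives $I(V;\widetilde Y)=H(1)-H(e_0)=0$. For any measurable set $E$, conditioning on $V$ multiplies the $j$-th Hermite coefficient of $P_{\rm out}(E|\cdot)$ by $(1-e_0)^{j/2}\ne0$. Hence $P_{\rm out}(E|\cdot)$ is almost everywhere constant, and $H\equiv0$.

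**The centring condition.** Let $R$ be the Gram matrix of two independent columns, divided by $n$. Let $k(R)$ be the mean of $\sigma(z_1)\sigma(z_2)$ under $\mathcal N(0,R)$. Then
$$\|\mathbb E_w\sigma(w\cdot x/\sqrt n)\|^2=\mathbb Ek(R).$$
The function $k$ has polynomial growth, is smooth near $I_2$ and vanishes at $I_2$. Moreover $\mathbb ER=I_2$, and all moments of $\|R-I_2\|$ of order at least two are $O(1/n)$. Taylor's formula gives $\mathbb Ek(R)=O(1/n)$.

With $\beta_n=0$, we thus have $\|\mathbb E_WS_W\|^2\le C(\sum_lv_l)^2/(nK)$, as used in Section 3.1.

## B Generalization error

We prove Corollary 3.2 by adding weakly informative labels, adapting a device from [3].

**Uniqueness.** The function $\alpha\mapsto\min_e\{L(e)+\alpha H(e)\}$ is concave, and every minimizer $e$ provides a supergradient $H(e)$. Since $H$ is strictly increasing, the minimizer is unique wherever this function is differentiable. This excludes at most countably many $\alpha$.

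**Two types of labels.** Assume $|\varphi|\le1$ and fix $\eta\in(0,1/2)$. From a label $Y$, generate a degraded label $Y'\in\{\pm1\}$ with conditional mean $\eta\varphi(Y)$. This channel satisfies (H3). Call its information function $H_\eta$.

Let $I(m,m')$ be the information in $m$ ordinary and $m'$ degraded samples. Apply Theorem 3.1 to the channel that picks one of the two types at random and reveals its choice. The numbers of each type fluctuate by $O(\sqrt N)$, and each sample carries $O(1)$ information. Hence
$$\frac1NI(\lfloor aN\rfloor,\lfloor a'N\rfloor)\to\min_e\{L(e)+aH(e)+a'H_\eta(e)\}.\tag{17}$$

The information in a fresh degraded sample decreases when data are added. It increases when data are removed or degraded. For $m'=\lfloor\epsilon N\rfloor$ with $0<\epsilon<\alpha$, this gives
$$\frac{I(m,m')-I(m,0)}{m'}\le I(m,1)-I(m,0)\le\frac{I(m-m',m')-I(m-m',0)}{m'}.$$

By (17), the limit of the left side is at least $H_\eta(e_\epsilon)$, where $e_\epsilon$ minimizes $L+\alpha H+\epsilon H_\eta$. The limit of the right side is at most $H_\eta(e_\epsilon')$, where $e'_\epsilon$ minimizes $L+(\alpha-\epsilon)H$. Both minimizers tend to $e^*$ as $\epsilon\to0$, by lower semicontinuity and uniqueness. Therefore
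$$I(m,1)-I(m,0)\to H_\eta(e^*).$$

**Expansion in $\eta$.** A $\pm1$ variable of mean $x$ has entropy $\ln2-x^2/2+O(x^4)$. Put $\bar\varphi(z)=\int\varphi\,dP_{\rm out}(\cdot|z)$. Uniformly in $n$,
$$I(m,1)-I(m,0)=\frac{\eta^2}2\Big(\mathbb E\bar\varphi(S)^2-\mathbb E\big[\mathbb E[\varphi(Y_{\rm new})|X_{\rm new},\mathcal D_m]^2\big]\Big)+O(\eta^4).$$
Similarly,
$$H_\eta(e^*)=\frac{\eta^2}2\Big(\mathbb E\bar\varphi(G)^2-\mathbb E\big[\mathbb E[\varphi(\widetilde Y)|V]^2\big]\Big)+O(\eta^4).$$

By (16), $\mathbb E\bar\varphi(S)^2\to\mathbb E\bar\varphi(G)^2$ and $\mathbb E\varphi(Y_{\rm new})^2\to\mathbb E\varphi(\widetilde Y)^2$. Divide by $\eta^2$, and let $n\to\infty$, then $\eta\to0$. This proves the corollary. $\square$
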